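# Second-order asymptotic theory for density ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Genovese and Wasserman proposed a bootstrap confidence tube for the ridge of a smoothed density. They bounded its coverage error by $(nh^{d+2})^{-1/8}+(nh^{d+6})^{-1/6}$, up to logarithms. We prove three results about the same tube, for ridges of every dimension. First, the Hausdorff error has a Gaussian approximation of accuracy $1/(nh^{d+6})$, up to logarithms. Second, the coverage error obeys the same bound, uniformly in the confidence level. For a small fixed bandwidth both errors are $O(n^{-1+\delta})$ for every $\delta>0$. Third, the coverage bound is attained, up to logarithms, on a polynomial range of bandwidths.

*Keywords:* ridge, density estimation, Hausdorff distance, Gaussian approximation, bootstrap, coverage error.

## 1. Introduction

A ridge is a curve or surface along which a density is concentrated. Let $\hat p_h$ be a kernel estimator of a density $p$ on $\mathbb R^d$, and let $p_h=\mathbb E\hat p_h$. Write $\hat R_h$, $R_h$ and $R$ for the ridges of $\hat p_h$, $p_h$ and $p$.

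Chen, Genovese and Wasserman (2015), CGW below, obtain a confidence set $\hat C_\alpha$ for $R_h$ by thickening $\hat R_h$ with a bootstrap quantile. For one-dimensional ridges and $nh^{d+8}/\log n\to\infty$, their bounds on the Gaussian approximation error and the coverage error are

$$
O\Big(\frac{\sqrt{\log n}}{(nh^{d+2})^{1/8}}\Big)
\quad\text{and}\quad
O\Big(\frac{\log n}{(nh^{d+2})^{1/8}}+\Big(\frac{\log n}{nh^{d+6}}\Big)^{1/6}\Big).
$$

This paper shows that their procedure, with no modification, is much more accurate. Put

$$
a=h+\sup_{x\in R_h}|\nabla p_h(x)|,\qquad \epsilon=\frac{a}{\sqrt{nh^{d+6}}}.
$$

Usually $a\asymp1$. If the ridge is flat, meaning that it consists of critical points, then $a=h$. The ridge estimator fluctuates on the scale $h\epsilon$, and linearizing it leaves a relative error of order $\epsilon$. We show that the terms of order $\epsilon$ cancel. In this summary $h$ decays polynomially and $\kappa$ is an absolute constant.

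*Result 1: Gaussian approximation (Theorem 1).* For an explicit function class $\mathcal F_h$ and a Gaussian process $\mathbb B$,

$$
\sup_t\Big|\mathbb P\big(\mathsf{Haus}(\hat R_h,R_h)\le h\epsilon t\big)-\mathbb P\Big(\sup_{f\in\mathcal F_h}|\mathbb B(f)|\le t\Big)\Big|=O(\epsilon^2\log^\kappa n).
$$

*Result 2: Coverage (Theorem 2 and Corollary 3).*

$$
\sup_\alpha\big|\mathbb P(R_h\subset\hat C_\alpha)-(1-\alpha)\big|=O(\epsilon^2\log^\kappa n).
$$

The bandwidth may be undersmoothed, and the tube then covers the true ridge $R$ with polynomially small coverage error.

*Result 3: Sharpness (Theorem 4).* If $R$ is not flat and $\log n\ll nh^{d+6}\le h^{-1/6}$, the supremum in Result 2 is at least $c\,\epsilon^2\log n$. If also $nh^{d+6}\ll\log^{3/2}n$, the coverage tends to one at every nominal level.

*Related work.* Genovese et al. (2014) gave convergence rates for ridge estimators. Qiao and Polonik (2016) and Qiao (2021) derived extreme value limits and showed that Hessian estimation dominates the error away from critical points. Qiao (2023) proved that bootstrap regions built from the projected gradient have coverage $1-\alpha+o(1)$, for ridges of any dimension, possibly with self-intersections. We know of no earlier second-order coverage bound for a ridge confidence set.

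For maxima of sums with unrestricted covariance, Lopes and Masini (2026) and Chernozhukov et al. (2026) obtain Gaussian approximation at the rate $n^{-1/2}$ up to logarithms, which is sharp in general. Applying these results to a linearized ridge would leave an error of order $\epsilon$. Koike (2026) reaches nearly $n^{-1}$ for sums with a Stein kernel and a well-conditioned covariance. Our statistic is nonlinear, and its discretized covariance is nearly singular.

The cancellation we use is the parity effect familiar from two-sided intervals (Hall, 1992). Our Gaussian lemma builds on the normal-cone method of Nazarov (2003) and the rolling-radius estimate of Schütt and Werner (1990). Related bounds for faces of codimension two appear in Chernozhukov et al. (2026) and in arXiv:2612.39623. Our coupling combines polynomial perturbations of Gaussian vectors (Davie, 2014), the flow of Moser (1965), and dithering (Schuchman, 1964).

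*Outline.* Section 2 defines ridges and the confidence set. Section 3 states the results, and Section 4 illustrates them. Section 5 contains the proofs.

## 2. Background

### 2.1. Density ridges

Fix $1\le s<d$ and a compact window $\mathcal H\subset\mathbb R^d$. Let a symmetric matrix $H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Put $V=[v_{s+1}\cdots v_d]$ and $\Pi(H)=VV^T$. The map $\Pi$ is smooth where $\lambda_s>\lambda_{s+1}$. For a $C^2$ function $q$, take $H=\nabla^2q(x)$ and define

$$
G_q=\Pi(\nabla^2q)\nabla q,\qquad
\operatorname{Ridge}(q)=\{x\in\mathcal H:G_q(x)=0,\ \lambda_{s+1}(x)<0\}.
$$

### 2.2. Estimated and smoothed ridges

Let $\mathbb X_n=(X_1,\dots,X_n)$ be i.i.d. from a law $P$ with density $p$, and let $P_n$ be the empirical law. Put

$$
\hat p_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).
$$

Let $\hat p_h^*$ be the same estimator computed from $n$ independent draws from $P_n$, and let $\hat R_h^*$ be its ridge.

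### 2.3. Distances and norms

Write $d(x,A)$ for the distance from $x$ to $A$, and $\mathbf d(x,A)$ for the vector from $x$ to its nearest point in $A$. Let $A\oplus r=\{x:d(x,A)\le r\}$ and

$$
\mathsf{dist}_\Pi(A,B)=\sup_{x\in B}d(x,A),\qquad
\mathsf{Haus}(A,B)=\max\{\mathsf{dist}_\Pi(A,B),\mathsf{dist}_\Pi(B,A)\}.
$$

For a function $w$ we use the scaled norm

$$
\|w\|=\max_{0\le k\le8}\ \sup_{\mathcal H}\ h^k|\nabla^kw|.
$$

The same expression with the ball $B(x,h)$ in place of $\mathcal H$ is denoted by $\|w\|_x$.

### 2.4. Confidence sets

Let $\hat r_\alpha$ be the $(1-\alpha)$-quantile of $\mathsf{dist}_\Pi(\hat R_h^*,\hat R_h)$ given $\mathbb X_n$. The CGW tube and its coverage error are

$$
\hat C_\alpha=\hat R_h\oplus\hat r_\alpha,\qquad
\operatorname{err}(\alpha)=\mathbb P(R_h\subset\hat C_\alpha)-(1-\alpha).
$$

## 3. Main results

### 3.1. Assumptions

We assume the following throughout, for some constants $\beta,\delta_0>0$. The eigenvalues are those of $\nabla^2p$.

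- **(K)** $K$ is a Schwartz function with $\int K=1$.
- **(A)** $p$ is positive and $C^4$ on a neighborhood of $\mathcal H\oplus\delta_0$, and $R\ne\emptyset$.
- **(P1)** If $x\in\mathcal H$ and $\lambda_{s+1}(x)\le\beta$, then $\lambda_s(x)-\lambda_{s+1}(x)\ge\beta$.
- **(P2)** If in addition $|G_p(x)|\le\beta$, then $\lambda_{s+1}(x)\le-\beta$, $B(x,\beta)\subset\mathcal H$, and the $d-s$ singular values of $V^TDG_p(x)$ are at least $\beta$.

Conditions (P1) and (P2) make the ridge a regular compact manifold without boundary. Critical points on the ridge and ties among $\lambda_{s+1},\dots,\lambda_d$ are allowed.

The bandwidth satisfies one of two conditions. In each, $\delta>0$ is an arbitrary constant.

- **(H1)** $h\le n^{-\delta}$. In this case put $L=\log n$.
- **(H2)** $K$ has compact support and $h\le h_0$, where $h_0>0$ is a small constant that does not depend on $\delta$. In this case put $L=n^\delta$.

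Condition (H1) allows the Gaussian kernel, and (H2) allows a fixed bandwidth. Unlike CGW, we require an infinitely differentiable kernel and a positive density near the window, and we place the regularity conditions on $p$ rather than $p_h$.

### 3.2. The normal space and local uncertainty

For $x\in R_h$, let $H_x=\nabla^2p_h(x)$, with corresponding matrix $V_x$. Put

$$
J_x=V_x^TDG_{p_h}(x),\qquad J_x^+=J_x^T(J_xJ_x^T)^{-1},\qquad N_x=J_x^+J_x .
$$

Thus $N_x$ projects onto the normal space of $R_h$. For a smooth function $w$, define

$$
A_xw=-\frac{h^2}{a}J_x^+V_x^T\Big\{\nabla w(x)+D\Pi(H_x)[\nabla^2w(x)]\,\nabla p_h(x)\Big\}. \tag{1}
$$

Here $D\Pi(H)[E]=\sum_{i\le s<j}(v_j^TEv_i)(v_jv_i^T+v_iv_j^T)/(\lambda_j-\lambda_i)$. Let

$$
f_x(y)=h^{-d/2}A_x\Big[K\Big(\frac{\cdot-y}h\Big)\Big],\qquad
\mathcal F_h=\{v^Tf_x:x\in R_h,\ |v|=1\}.
$$

By Lemma 5 below, the linear term of $\mathbf d(x,\hat R_h)/(h\epsilon)$ is $\sqrt n(P_n-P)f_x$.

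**Remark.** On a flat ridge the second term in (1) vanishes. Then $\mathcal F_h$ and the normalization $\sqrt{nh^{d+2}}$ are those of CGW. In general this term must be kept. When $a\asymp1$ the normalization is of order $\sqrt{nh^{d+4}}$, in agreement with Qiao (2021, 2023).

### 3.3. Gaussian approximation

Let $\mathbb B$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(f,f')$. Put $\Psi(t)=\mathbb P(\sup_{f\in\mathcal F_h}|\mathbb B(f)|\le t)$.

**Theorem 1 (Gaussian approximation).** *There is an absolute constant $\kappa$ such that, under (H1) or (H2),*

$$
\sup_t\Big|\mathbb P\Big(\frac{\sqrt{nh^{d+4}}}{a}\,\mathsf{Haus}(\hat R_h,R_h)\le t\Big)-\Psi(t)\Big|
=O\Big(\frac{a^2L^\kappa}{nh^{d+6}}\Big).
$$

*The same holds for $\mathsf{dist}_\Pi(\hat R_h,R_h)$.*

### 3.4. Accuracy of the confidence set

**Theorem 2 (Coverage).** *Under (H1) or (H2),*

$$
\sup_{0<\alpha<1}|\operatorname{err}(\alpha)|=O\Big(\frac{a^2L^\kappa}{nh^{d+6}}\Big).
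$$

Since $\delta$ is arbitrary in (H2), both theorems give $O(n^{-1+\delta})$ for every $\delta>0$ when $h$ is fixed. The smoothing bias also enters only through its square.

**Corollary 3 (The true ridge).** *Assume (H1). Suppose that (A) holds with $C^{k+2}$, where $k\ge2$, and that the moments of $K$ of orders $1,\dots,k-1$ vanish. Then*

$$
\sup_\alpha\big|\mathbb P(R\subset\hat C_\alpha)-(1-\alpha)\big|
=O\big((\epsilon^2+h^{2k-2}\epsilon^{-2})\log^\kappa n\big).
$$

*If $\nabla p\not\equiv0$ on $R$ and $h\asymp n^{-1/(d+k+5)}$, this is $O(n^{-(k-1)/(d+k+5)}\log^\kappa n)$.*

### 3.5. Sharpness

**Theorem 4 (Lower bound).** *Suppose that $\nabla p\not\equiv0$ on $R$, that $nh^{d+6}/\log n\to\infty$, and that $nh^{d+6}\le h^{-1/6}$. Then there is $c>0$ such that, for large $n$,*

$$
\sup_\alpha\operatorname{err}(\alpha)\ge\frac{c\log n}{nh^{d+6}} .
$$

*If also $nh^{d+6}=o(\log^{3/2}n)$, then $\mathbb P(R_h\subset\hat C_\alpha)\to1$ for every fixed $\alpha\in(0,1)$.*

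Thus, for every such density, the bound in Theorem 2 cannot be replaced by $(nh^{d+6})^{-1-c}$ or $(nh^{d+6-c})^{-1}$ times a power of $\log n$. We do not determine the exact power of the logarithm, and we prove no lower bound for larger bandwidths.

## 4. Examples

Let $d=2$, let $\mathcal H$ be a thin annulus around the unit circle, and let $K$ be radial with compact support. Near $\mathcal H$, take

$$
p(x)\propto(1+\tau x_1)\exp\{-(|x|-1)^2/2\}.
$$

For $\tau=0$, the radial eigenvalue is negative, the tangential eigenvalue is near zero, and the radial derivative has a simple zero. So the assumptions hold, and $R_h$ is a flat circle. The assumptions persist for small $\tau\ne0$, and the ridge is then not flat. The table compares coverage bounds, omitting logarithms and factors $n^\delta$.

| Bandwidth | CGW | Theorem 2, $\tau\ne0$ | Theorem 2, $\tau=0$ |
|---|---|---|---|
| small and fixed | $n^{-1/8}$ | $n^{-1}$ | $n^{-1}$ |
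| $n^{-1/12}$ | $n^{-1/18}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $n^{-1/9}$ | not covered | $n^{-1/9}$ | $n^{-1/3}$ |

## 5. Proofs

Constants $c,C$ do not depend on $n$, $h$, $t$ or $\alpha$, and exponents of $L$ are absolute. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. We may assume that $\delta$ is small and that $\epsilon\le1$. Since $a\ge h$, this gives

$$
nh^d\ge n^{4/(d+4)},\qquad \epsilon^2\ge1/n,\qquad \eta_0:=n^\delta/\sqrt{nh^d}\le L\epsilon .
$$

We first prove four lemmas. Lemma 5 expands the distance, and Lemma 6 shows that its linear term is nondegenerate. Lemma 7 gives the effect of a quadratic perturbation on a Gaussian maximum. Lemma 8 expresses both sampling processes as such perturbations.

### 5.1. Expansion of the distance

Write $R(w)=\operatorname{Ridge}(p_h+h^3w/a)$.

**Lemma 5.** *For $\|w\|,\|w'\|\le c$ and $x\in R_h$, there are vectors $D_x(w,w')$ with the following properties.*

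1. *$\mathsf{Haus}(R(w+w'),R(w))=\mathsf{dist}_\Pi(R(w+w'),R(w))=h\sup_{x\in R_h}|D_x(w,w')|$.*
2. *$D_x$ depends only on the restrictions of $w,w'$ to $B(x,h)$, and $D_x(w,0)=0$. Its Fréchet derivatives of order at most three are bounded for $\|\cdot\|_x$, and are Lipschitz in $x/h$ for $\|\cdot\|$.*
3. *There are bilinear maps $B_x,B_x'$ such that*
$$D_x(w,w')=A_xw'+B_x(w,w')+B'_x(w',w')+O(\|w\|^3+\|w'\|^3).$$
4. *$N_xB_x(w,w')$ equals $A_x(h\,\partial_{A_xw'}w)$ plus terms in which $w$ enters only through its derivatives at $x$ of order at most two.*

*Proof.* By (A), $p_h\to p$ in $C^3(\mathcal H)$ as $h\to0$, and $\nabla^kp_h=O(1+h^{4-k})$ on $\mathcal H$. So $p_h$ satisfies (P1) and (P2) with $\beta/2$. By the implicit function theorem, $R_h$ is a compact manifold, locally a graph over a disc of fixed radius. The same theorem gives $d(y,R_h)\le C|G_{p_h}(y)|$ whenever $\lambda_{s+1}(y)\le\beta/2$. If $y\in R(w)$, then

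$$
|G_{p_h}(y)|\le C\|w\|\frac ha\big(h+|\nabla p_h(y)|\big)\le C\|w\|\big(h+d(y,R_h)\big).
$$

Hence $R(w)\subset R_h\oplus Ch\|w\|$.

Fix $x\in R_h$. For $|z|\le1$, the point $x+hz$ belongs to $R(w)$ exactly when

$$
F(z,w):=h^{-1}V_x^TG_{p_h+h^3w/a}(x+hz)=0 .
$$

Evaluate $H=\nabla^2p_h$, $w_1=h\nabla w$ and $w_2=h^2\nabla^2w$ at $x+hz$. Then

$$
F(z,w)-F(z,0)=V_x^T\Big\{\int_0^1D\Pi\Big(H+\frac{th}aw_2\Big)[w_2]\,dt\ \frac{\nabla p_h}{a}+\frac ha\,\Pi\Big(H+\frac haw_2\Big)w_1\Big\}.
$$

Here $h/a\le1$, and $\nabla p_h(x+hz)/a$ is bounded together with its $z$-derivatives. All $z$-derivatives of $G_{p_h}(x+hz)$ are $O(h)$. Therefore $F$ has bounded derivatives up to order five in $(z,w)$, with $F(0,0)=0$ and $\partial_zF(0,0)=J_x$.

Consider two systems in the unknowns $(z,\mu)$:

$$
F(z,w)=0,\quad z=z_0+\partial_zF(z_0,0)^T\mu; \tag{2}
$$

$$
F(z,w)=0,\quad z=y+\partial_zF(z,w)^T\mu. \tag{3}
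$$

Their Jacobians at the origin have bounded inverses. Each system therefore has a unique small solution, with bounded derivatives up to order four in its parameters.

For $x'=x+hz_0\in R_h$, system (2) gives the unique nearby point $y_{x'}(w)$ of $R(w)$ on the normal space at $x'$. Every point of $R(w)$ lies on the normal space of its nearest point in $R_h$. So the points $y_{x'}(w)$ exhaust $R(w)$.

System (3) is the Lagrange condition for a nearest point of $R(w)$ to $x+hy$. That nearest point is therefore unique and is given by (3). Define

$$
D_x(w,w')=h^{-1}\mathbf d\big(y_x(w),R(w+w')\big).
$$

Claim 2 and the second equality in claim 1 follow.

For the first equality, let $y$ maximize the distance to one ridge over the other, and let $y'$ be its nearest point. The squared distance has gradient $2(y-y')$ at $y$. By maximality, $y-y'$ is normal at $y$ to the ridge containing $y$. Uniqueness in (3) shows that $y$ is the nearest point to $y'$ on that ridge. Thus each directed distance is at least the other.

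By (3), the derivative of $D_x(w,\cdot)$ at zero is $-(\partial_zF)^+\partial_wF$, evaluated at $w$ and the point $y_x(w)$. At $w=0$ this is $A_x$, which proves claim 3.

Now differentiate this expression in $w$. Third derivatives of $w$ enter only through the variation $\dot J$ of $\partial_zF$. Up to lower derivatives of $w$, we have $-J_x^+\dot Jz=A_x(h\partial_zw)$. The normal part of the variation of $J_x^+$ is $-J_x^+\dot JJ_x^+$. This proves claim 4. ∎

### 5.2. The linear term

Let $\zeta(x)=h^{-d/2}\mathbb B(K((x-\cdot)/h))$. Its scaled derivatives have bounded variances. The Sobolev inequality and Gaussian concentration show that $\|\zeta\|_x$ is uniformly sub-Gaussian. In particular, $\|\zeta\|\le C\sqrt{\log n}$ w.h.p.

Let $u=(x,v)$ range over points $x\in R_h$ and unit normal vectors $v$ at $x$. Write

$$
Z_u=v^TA_x\zeta,\qquad \sigma_u=\operatorname{sd}(Z_u),\qquad
\rho(u,u')=\min\{1,\ |x-x'|/h+|v-v'|\}.
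$$

Then $\Psi$ is the distribution function of $\sup_uZ_u$. It is continuous, because this supremum is a nonzero continuous Gaussian seminorm.

**Lemma 6.**

1. *$\sigma_u\asymp(h+|\nabla p_h(x)|)/a$.*
2. *If $\sigma_u,\sigma_{u'}\ge L^{-4}$ and $\rho(u,u')\ge1/n$, then*
$$\operatorname{sd}(Z_u/\sigma_u-Z_{u'}/\sigma_{u'})\ge cL^{-4}\rho(u,u').$$
3. *$\Psi(2L^{-2})=O(n^{-2})$.*

*Proof.* Let $|S|$ be the coefficient norm of a polynomial $S$ of degree at most four. For a fixed number of points $z_i$, separated by at least a fixed constant,

$$
\Big\|\sum_iS_i(\nabla)K(\cdot+z_i)\Big\|_{L^2}\asymp\sum_i|S_i|. \tag{4}
$$

Indeed, the Fourier transform of $K$ is nonzero near the origin, and exponential polynomials with distinct frequencies are linearly independent. Uniformity follows by compactness, since terms whose relative shifts diverge become orthogonal.

For polynomials of degree at most three, Taylor's formula and (4) give

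$$
\|S'(\nabla)K(\cdot+z)-S(\nabla)K\|_{L^2}\ge c\,|(1+z\cdot\omega)S'(\omega)-S(\omega)|-C|z|^2|S'|. \tag{5}
$$

The density $p$ is bounded above and below on $\mathcal H\oplus\delta_0$. Kernel derivatives centered in $\mathcal H$ are negligible outside $\mathcal H\oplus\delta_0/2$, so in particular on a fixed portion of $\mathcal H\oplus\delta_0$. The standard deviation of a linear combination of them is therefore comparable to its Lebesgue $L^2$ norm, up to a negligible error.

By (1), $Z_u=S_u(h\nabla)\zeta(x)$, where

$$
S_u(\omega)=-a^{-1}\big\{h\,e\cdot\omega+e^TD\Pi(H_x)[\omega\omega^T]\nabla p_h(x)\big\},\qquad e=V_x(J_x^+)^Tv .
$$

We have $|e|\asymp1$ and $V_x^T\nabla p_h(x)=0$. So the linear part of $S_u$ has norm of order $h/a$, and the quadratic part has norm of order $|\nabla p_h(x)|/a$. This proves claim 1.

For claim 2, write $x'=x+hz$ and $\lambda=\sigma_{u'}/\sigma_u$. We first show that

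$$
\operatorname{sd}(Z_{u'}-\lambda Z_u)\ge c\,\sigma_{u'}\min(1,|z|), \tag{6}
$$

up to a negligible error. By (4) and (5), it suffices to prove $|S|\ge c\sigma_{u'}|z|$ for small $z$, where $S=(1+z\cdot\omega)S_{u'}-\lambda S_u$. If $|\nabla p_h(x')|\ge h$, the cubic part of $S$ gives this bound.

Otherwise $\sigma_{u'}\asymp h/a$, and we put $\varsigma=a|S|/h$. The linear part of $S$ gives $|e'-\lambda e|\le C\varsigma$. Also,

$$
\nabla p_h(x')-\nabla p_h(x)=hH_xz+O(h^2|z|^2).
$$

The ridge equations at $x$ and $x'$ then give $V_x^Tz=O(h|z|)$. Work in the eigenbasis of $H_x$. For $i\le s<j$, the coefficient of $\omega_i\omega_j$ in $-aS/h$ is

$$
e_j'z_i\Big(1+\frac{\lambda_i}{\lambda_j-\lambda_i}\Big)+O(\varsigma+h|z|)
=\frac{\lambda_j\,e_j'z_i}{\lambda_j-\lambda_i}+O(\varsigma+h|z|).
$$

Since $|\lambda_j|\ge\beta/2$ and $h$ is small, $\varsigma\ge c|z|$. This proves (6).

Next replace $A_{x'}$ by $A_x$, and use $|v'-\lambda v|\ge|v'-v|/2$. This gives

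$$
\operatorname{sd}(Z_{u'}-\lambda Z_u)\ge c\sigma_u|v-v'|-C|z|,
$$

again up to a negligible error. Together with (6), it proves claim 2.

For claim 3, let $x_0$ maximize $|\nabla p_h|$ on $R_h$. Under (H1), take $k=\lceil\log n\rceil$ ridge points with $|x_i-x_0|=iC_0h$. By claim 1, the corresponding variables $Z_{u_i}$ have standard deviations at least $c/k$. Their correlations are $O((C_0|i-j|)^{-2}+h^d)$. For large $C_0$, their correlation matrix is therefore at least $I/2$. Hence $\Psi(2L^{-2})\le(CkL^{-2})^k=O(n^{-2})$.

Under (H2), fix $k\ge1/\delta$ and take $|x_i-x_0|=ih/k$. By (4), the covariance matrix is at least $c_kI$. Hence $\Psi(2L^{-2})\le C_kL^{-2k}=O(n^{-2})$. ∎

### 5.3. Perturbing a Gaussian maximum

Let $g$ be a standard Gaussian vector of any finite dimension, and let $e_1,\dots,e_N$ be distinct unit vectors. For the polyhedron $\{e_j\cdot g\le b_j\text{ for all }j\}$, let $\nu_j$ be surface measure on the $j$th facet, weighted by the Gaussian density. Nazarov's inequality states that $\sum_j\nu_j$ has total mass at most $C\sqrt{\log(2N)}$, for all offsets $b_j$. See Chernozhukov, Chetverikov and Kato (2017).

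**Lemma 7.** *Suppose that $b_j\ge b$ for all $j$, where $0<b\le1$. Let $Q_j$ be polynomials of degree at most two whose Gaussian $L^2$ norms satisfy*

$$
\|Q_j\|_2\le\eta\le1/3,\qquad \|Q_j-Q_k\|_2\le\eta|e_j-e_k| .
$$

*Put $l=\log(N/\eta)$. Then, with an absolute implied constant,*

$$
\mathbb P\big(e_j\cdot g+Q_j(g)\le b_j\ \forall j\big)
=\mathbb P\big(e_j\cdot g\le b_j\ \forall j\big)-\sum_j\int Q_j\,d\nu_j+O(\eta^2l^8/b^2).
$$

*Proof.* Let $M=\max_j(e_j\cdot g-b_j)$ and $M'=\max_j(e_j\cdot g+Q_j(g)-b_j)$. For $w\in e_j^\perp$, consider the line $g_j(t,w)=w+(b_j+t)e_j$. Along this line, the difference between the $j$th and $k$th terms of $M$ increases at the rate $|e_j-e_k|^2/2$. So $j$ attains the maximum exactly when $t\ge\tau_j(w)$, for some threshold $\tau_j(w)$. For such $t$,

$$
t-\big(e_k\cdot g_j(t,w)-b_k\big)\ge(t-\tau_j(w))\,|e_j-e_k|^2/2 . \tag{7}
$$

Let $\gamma_j$ be the standard Gaussian measure on $e_j^\perp$, and let $\phi$ be the standard normal density. Then $\nu_j$ is the image under $g_j(0,\cdot)$ of $\phi(b_j)\gamma_j$ restricted to $\{\tau_j\le0\}$.

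*Step 1: The law of the thresholds.* We show that, as measures on $[-b/2,b/2]$,

$$
\sum_j\phi(b_j+t)\,\gamma_j(\tau_j\in dt)\le Cl^3b^{-1}\,dt . \tag{8}
$$

This inequality is preserved under limits of the offsets. We may therefore assume that, for all but finitely many $t$, no three of the hyperplanes $e_j\cdot g=b_j+t$ share a subspace of codimension two. Antipodal pairs produce no ties in this range of $t$.

Let $E_{jk}$ be the intersection of facets $j$ and $k$ of $\{M\le t\}$, and let $m_{jk}$ be its Gaussian surface measure. Let $r_{jk}$ be the distance from the origin to the intersection of the two hyperplanes. Let $\theta_{jk}$ be the angle between $e_j$ and $e_k$.

The function $\tau_j$ is a maximum of affine functions whose gradients have lengths $\cot(\theta_{jk}/2)$. By the coarea formula, the density on the left of (8) is

$$
\sum_{j\ne k}\tan(\theta_{jk}/2)\,m_{jk}.
$$

Adding the equations of the two hyperplanes gives $2r_{jk}\cos(\theta_{jk}/2)\ge b$. Thus $\tan(\theta_{jk}/2)\le\theta_{jk}r_{jk}/b$.

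The wedge $E_{jk}+\operatorname{cone}(e_j,e_k)$ has Gaussian measure at least $c\,\theta_{jk}m_{jk}/(1+r_{jk})^2$. Its points have their nearest point of $\{M\le t\}$ in $E_{jk}$, so wedges of different unordered pairs overlap in null sets. Pairs with $r_{jk}\le l$ therefore contribute at most $Cl^3/b$. The other pairs contribute at most $C/b$, because $m_{jk}\le e^{-r_{jk}^2/2}$ and $N\le e^l$. This proves (8).

*Step 2: Good lines.* Put $\eta'=C_0l^2\eta$. Call $(j,w)$ good if $b_j\le l$ and, at $g_j(t,w)$, for all $|t|\le1$ and all $k$,

$$
|Q_k|\le\eta',\qquad |\partial_tQ_j|\le\eta',\qquad |Q_k-Q_j|\le\eta'|e_k-e_j| .
$$

Expand each polynomial in Hermite polynomials of $e_j\cdot g$. The coefficients are polynomials in $w$ with no larger $L^2$ norm. By hypercontractivity, for large $C_0$, each $j$ with $b_j\le l$ has a bad set of $\gamma_j$-measure at most $e^{-9l}$.

By Cauchy–Schwarz, and the Gaussian tail when $b_j>l$, bad pairs contribute $O(\eta^2)$ to all the integrals below. Similarly, $|M'-M|\le\eta'$ outside an event of probability $O(\eta^2)$. Nazarov's inequality gives $\sum_j\int|Q_j|\,d\nu_j\le Cl\eta'$. The lemma is therefore trivial unless $\eta'\le b/(4l)$, which we now assume.

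*Step 3: Integration along the lines.* Up to $O(\eta^2)$, the difference $\mathbb P(M'\le0)-\mathbb P(M\le0)$ equals

$$
\sum_j\int\gamma_j(dw)\int_{-\eta'}^{\eta'}\mathbf 1\{t\ge\tau_j\}\big(\mathbf 1\{M'\le0\}-\mathbf 1\{t\le0\}\big)\phi(b_j+t)\,dt .
$$

Let $\mu$ be the measure $\sum_{j:b_j\le l}\phi(b_j)\gamma_j$ on pairs $(j,w)$. By (8), $\tau$ has $\mu$-density at most $Cl^3/b$ on $[-b/(2l),b/(2l)]$. By Nazarov's inequality, $\mu\{\tau\le0\}\le Cl$.

Pairs with $\tau>2\eta'$ contribute nothing. Good pairs with $|\tau|\le2\eta'$ contribute $O(\eta'^2l^3/b)$, both here and to the facet integrals.

For a good pair with $\tau<-2\eta'$, and for $|t|\le\eta'$, inequality (7) gives

$$
0\le M'-t-Q_j\le\max_{r\ge0}\big(\eta'r-|\tau|r^2/4\big)=\eta'^2/|\tau| .
$$

The inner integral is therefore

$$
-\phi(b_j)\,Q_j(g_j(0,w))+O\big(\phi(b_j)\,\eta'^2(l+|\tau|^{-1})\big).
$$

The two bounds on $\mu$ give $\int_{\tau<-2\eta'}(l+|\tau|^{-1})\,d\mu\le Cl^4/b$. The lemma follows. ∎

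### 5.4. A second-order coupling

Put $\xi_n=\sqrt{nh^d}(\hat p_h-p_h)$ and $\xi_n^*=\sqrt{nh^d}(\hat p_h^*-\hat p_h)$. Then

$$
\hat R_h=R(\epsilon\xi_n),\qquad \hat R_h^*=R(\epsilon\xi_n+\epsilon\xi_n^*).
$$

**Lemma 8.** *On an enlarged probability space there are independent vectors $g,U,g^*,U^*$, of dimension $O(n)$, with $g$ and $g^*$ standard Gaussian. The pair $(g^*,U^*)$ is independent of $(\mathbb X_n,g,U)$. Given $(\mathbb X_n,g,U)$, the bootstrap sample has its usual law. W.h.p., in the norm $\|\cdot\|$,*

$$
\xi_n=\xi(g)+\mathsf q(g,U)+O(\eta_0^2),
$$

$$
\xi_n^*=\xi^*(g^*)+\mathsf q^*(g^*,U^*)+\mathsf b(g,g^*)+O(\eta_0^2).
$$

*The maps in these expansions are deterministic and have the following properties.*

- *$\xi$ and $\xi^*$ are linear. Each of the two Gaussian fields can be coupled with $\zeta$ with root mean square error at most $n^{-3}$ in $\|\cdot\|$.*
- *$\mathsf q(\cdot,U)$ is an even polynomial of degree at most two, with $\|\mathsf q(g,U)\|\le\eta_0(1+|g|_\infty^2)$. The same holds for $\mathsf q^*$.*
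- *$\mathsf b$ is bilinear, with $\|\mathsf b(g,g^*)\|\le\eta_0|g|_\infty|g^*|_\infty$.*

*Proof.* We write $O^+$ for a bound that holds w.h.p., uniformly over cells, up to a power of $\log n$. We construct a sample of size $n$ from a law $Q$, and then take $Q=P$ and $Q=P_n$.

*Step 1: Cells.* Let $\ell=hn^{-\delta/(2d)}$ and $M=n\ell^d\ge n^c$. List lexicographically the cubes $I_1,\dots,I_m$ of the grid of mesh $\ell$ that meet $\mathcal H\oplus\delta_0/2$. Each has $P$-mass of order $\ell^d$. Their complement $I_{m+1}$ has mass at least $c$, and the kernels centered in $\mathcal H$ are negligible there.

Let $\pi_j$ be the vector of nonconstant monomials of degree at most $k$ in the rescaled coordinates of $I_j$. Choose $k$ so that $(\ell/h)^{k+1}\le n^{-5}$. Replace the kernel by its Taylor polynomial on each cube and by zero on $I_{m+1}$.

Up to $O(n^{-3})$, the normalized empirical field is then $\Lambda\mathbf Y$. Here $\mathbf Y$ is the array of centered sample sums of $\mathbf 1_{I_j}(1,\pi_j)$, and $\Lambda$ is linear. Summing the kernel tails over the cubes gives

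$$
\|\Lambda\mathbf Y\|\le Cn^{\delta/2}(nh^d)^{-1/2}|\mathbf Y|_\infty . \tag{9}
$$

It therefore suffices to expand $\mathbf Y$ with error $O^+(M^{-1/2})$.

Call $Q$ *regular* if two conditions hold on every cube:

- $n|(Q-P)(\mathbf 1_{I_j}\pi)|\le M^{1/2}\log n$ for every rescaled monomial $\pi$ of degree at most $3k$.
- Under $Q(\cdot\mid I_j)$, the characteristic function of $\pi_j$ has modulus at most $1-c\min(1,|\omega|^2)$ for $|\omega|\le n^6$.

The law $P$ is regular. Indeed, each conditional law contains a fixed multiple of the uniform law, and nonconstant monomials of a uniform vector satisfy Cramér's condition. The law $P_n$ is regular w.h.p. The first condition follows from Bernstein's inequality. The second follows from the covariance near $\omega=0$, and from Hoeffding's inequality on a polynomial-size net elsewhere.

Fix a regular $Q$. Put $q_j=Q(I_j)$, $r_j=\sum_{i\ge j}q_i\ge c$ and $\theta_j=q_j/r_j$. Let $\mu_j$ and $\Sigma_j$ be the conditional mean and covariance of $\pi_j$. Let $Y_j$ be the number of observations in $I_j$, and define

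$$
n_j=\sum_{i\ge j}Y_i,\qquad \chi_j=Y_j-n_j\theta_j,\qquad Y_j'=\sum_{X_i\in I_j}\big(\pi_j(X_i)-\mu_j\big).
$$

Induction on $j$ gives

$$
\frac{n_j}{r_j}=n-\sum_{i<j}\frac{\chi_i}{r_{i+1}},\qquad
Y_j-nq_j=\chi_j-q_j\sum_{i<j}\frac{\chi_i}{r_{i+1}} . \tag{10}
$$

The entries of $\mathbf Y$ are $Y_j-nq_j$ and $Y_j'+(Y_j-nq_j)\mu_j$. Since $mq_j\le C$, the array $\mathbf Y$ is a linear function of $(\chi,Y')$, bounded in $|\cdot|_\infty$.

*Step 2: Counts.* Given the earlier counts, generate $Y_j\sim\mathrm{Bin}(n_j,\theta_j)$ as the quantile transform of a standard normal variable $g_j$. Put $\varsigma_j^2=n_j\theta_j(1-\theta_j)$, which is of order $M$ w.h.p.

Apply Stirling's formula and sum the nearer tail by the midpoint rule. The binomial distribution function at an integer $y$ is then

$$
\Phi\Big(t-\frac{(1-2\theta_j)(t^2-1)}{6\varsigma_j}+O^+(M^{-1})\Big),\qquad t=\frac{y+1/2-n_j\theta_j}{\varsigma_j},
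$$

for $|t|\le2\log n$. Hence $Y_j$ is the integer nearest to a number $y_j+O^+(M^{-1/2})$, where

$$
y_j=n_j\theta_j+\varsigma_jg_j+(1-2\theta_j)(g_j^2-1)/6 . \tag{11}
$$

Call $\varrho_j=Y_j-y_j$ the rounding error.

*Step 3: Sums within cells.* Condition on the counts. To $(Y_j\Sigma_j)^{-1/2}Y_j'$, add an independent Gaussian vector with covariance $n^{-10}I$. Now apply Fourier inversion. Expand the logarithm of the characteristic function near zero, use regularity at intermediate frequencies, and use the added noise beyond $n^6$. This gives the Edgeworth density

$$
(1+\Theta)\phi+O(n^{-5}),\qquad \Theta=\sum_{i=1}^{i_0}Y_j^{-i/2}\Theta_i .
$$

Here $\phi$ is the standard Gaussian density and $i_0$ is a constant. The $\Theta_i$ are polynomials with bounded coefficients and Gaussian mean zero, and $\Theta_1$ is a Hermite polynomial of degree three.

Every Hermite polynomial $\Theta'$ of degree $i$ satisfies $-\operatorname{div}(\phi\nabla\Theta')=i\phi\Theta'$. So there is a polynomial vector field $\mathsf v$ with $-\operatorname{div}(\phi\mathsf v)=\phi\Theta$.

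By the continuity equation, the flow $\dot x=\mathsf v(x)/(1+t\Theta(x))$, $0\le t\le1$, carries $\phi$ on the ball of radius $\log n$ to $(1+\Theta)\phi$ on its image. It moves each point by $O^+(M^{-1/2})$. A maximal coupling, which fails with probability $O(n^{-4})$ per cell, therefore gives

$$
Y_j'=\sqrt{Y_j}\,\Sigma_j^{1/2}g_j'+\tfrac13\Sigma_j^{1/2}\nabla\Theta_1(g_j')+O^+(M^{-1/2}). \tag{12}
$$

The vectors $g_j'$ are standard Gaussian and are independent of each other and of $(g_i)$.

Let $g=(g_j,g_j')_{j\le m}$. By (10), $n_j/(nr_j)-1$ and $Y_j/(nq_j)-1$ are linear forms in $g$, bounded by $CM^{-1/2}|g|_\infty$, plus $O^+(M^{-1})$. Expand the square roots in (11) and (12), and then expand the coefficients around $Q=P$. This yields

$$
\mathbf Y=\Gamma g+\mathsf q_0(g)+\mathsf e(\varrho)+\mathsf b_0(\mathbf y,g)+O^+(M^{-1/2}). \tag{13}
$$

Here $\mathbf y$ is the array of cell moments of $nM^{-1/2}(Q-P)$ up to degree $2k$. The map $\mathsf q_0$ is an even quadratic polynomial, $\mathsf e$ is linear, and $\mathsf b_0$ is bilinear. These three maps and the linear map $M^{-1/2}\Gamma$ depend only on $P$ and have bounded norms for $|\cdot|_\infty$.

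The map $\Gamma$ is obtained by taking $Q=P$ and substituting

$$
\chi_j=\bar\varsigma_jg_j,\qquad Y_j'=(nq_j\Sigma_j)^{1/2}g_j',\qquad \bar\varsigma_j^2=nq_j(1-\theta_j).
$$

Under $P$, the true variables $\chi_j$ and $Y_j'$ are uncorrelated and have exactly these covariances. So $\Gamma g$ has the covariance of $\mathbf Y$. Thus $\xi(g)=\Lambda\Gamma g$ is distributed as $\zeta$ with the kernel replaced by its Taylor approximation. The Sobolev inequality gives the asserted error $n^{-3}$.

*Step 4: Making the rounding errors independent.* We first construct vectors $w_j$ on which $\xi$ nearly vanishes. In the linear model $\Gamma$, move an amount $\bar\varsigma_j$ of mass from $I_{j+1}$ to $I_j$. If the two cubes are neighbors in a row, also add

$$
\bar\varsigma_j\{\mathbb E_P(\pi_j\mid I_{j+1})-\mu_j\}
$$

to $Y_j'$. The effect on a kernel sum is then $\bar\varsigma_j$ times an average of the difference of the two Taylor polynomials, which is $O(\bar\varsigma_jn^{-5})$. If they are not neighbors in a row, both cells are far from $\mathcal H$ and the effect is negligible.

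Let $w_j$ be the corresponding change in $g$. It is bounded and supported on $(g_j,g_{j+1},g_j')$, and its $g_j$-coordinate is one.

Put $\lambda=M^{-1/2}\log n$, and generate $g$ as

$$
g=\Big(I-\lambda^2\sum_jw_jw_j^T\Big)^{1/2}\bar g+\lambda\sum_j\psi_jw_j ,
$$

where $\bar g$ and $\psi$ are independent standard Gaussian vectors. In each coordinate, the first term is $\bar g+O^+(M^{-1})$ and the second is $O^+(M^{-1/2})$. The map $\xi$ sends the second term to $O(n^{-3})$. So, after applying $\Lambda$ to (13), we may replace $g$ by $\bar g$.

Let $\mathcal G_j=\sigma(\bar g,\psi_1,\dots,\psi_j)$. Then $\varrho_j$ is $\mathcal G_j$-measurable, and $n_j$ is $\mathcal G_{j-1}$-measurable. By (11), $y_j$ is a $\mathcal G_{j-1}$-measurable number plus $\lambda\varsigma_j\psi_j+O^+(M^{-1/2})$.

Since $\lambda\varsigma_j\asymp\log n$, this Gaussian term is uniform modulo one, up to a negligible error. Hence the conditional distribution function $F_j$ of $\varrho_j$ given $\mathcal G_{j-1}$ is within $O^+(M^{-1/2})$ of the uniform one on $[-1/2,1/2]$. It is continuous, because $y_j$ is a nonconstant polynomial in $\psi_j$.

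The variables $U_j=F_j(\varrho_j)-1/2$ are therefore i.i.d. uniform and independent of $\bar g$. Since $|\varrho_j|\le1/2+O^+(M^{-1/2})$, they satisfy $U_j=\varrho_j+O^+(M^{-1/2})$. We replace $\varrho$ by $U$ in (13) and rename $\bar g$ as $g$.

*Step 5: Both samples.* Apply the construction first to $Q=P$, with Taylor degree $2k$. This gives the expansion of $\xi_n$. It also shows that the array $\mathbf y$ for $P_n$ is $M^{-1/2}\Gamma g+O^+(M^{-1/2})$.

Conditionally on this first stage, apply the construction to $Q=P_n$, with degree $k$. If $P_n$ is not regular, use an independent coupling. The resulting pair $(g^*,U^*)$ has a fixed conditional law, so it is independent of the first stage. Substituting for $\mathbf y$ in (13) and using (9) completes the proof. ∎

### 5.5. Proofs of Theorems 1 and 2

We may assume $L^\kappa\epsilon^2\le1$, with $\kappa$ large. Write $\Delta$ for quantities of the form $CL^C\epsilon^2$. Put

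$$
T=\frac{\mathsf{dist}_\Pi(\hat R_h,R_h)}{h\epsilon},\qquad
T^*=\frac{\mathsf{dist}_\Pi(\hat R_h^*,\hat R_h)}{h\epsilon},\qquad
\hat F(t)=\mathbb P(T^*\le t\mid\mathbb X_n).
$$

By Lemma 5, these directed distances equal the Hausdorff distances w.h.p. By Lemma 8, Lemma 6 remains valid for $\xi$ and $\xi^*$, up to changes in constants. We keep the notation $Z_u,\sigma_u$ for these fields.

*Step 1: Reduction to a finite maximum.* Lemmas 5 and 8 give, w.h.p.,

$$
T=\sup_x|A_x\xi+\mathbf Q_x|+O(\Delta),\qquad
\mathbf Q_x=A_x\mathsf q(g,U)+\epsilon B_x'(\xi,\xi).
$$

The vector $\mathbf Q_x$ is even in $g$ and is $O(L^C\epsilon)$ w.h.p. The vector $A_x\xi$ is normal to $R_h$, and $\sup_x|A_x\xi|\ge L^{-2}$ w.h.p. By Pythagoras' theorem, dropping the tangential part of $\mathbf Q_x$ changes the supremum by $O(\Delta)$.

Choose a $1/n$-separated $C/n$-net for $\rho$ that is invariant under $(x,v)\mapsto(x,-v)$. It has polynomial size, and restricting to it costs $O(L/n)$. Indices in the net with $\sigma_u<L^{-4}$ have $|Z_u|\le L^{-3}$ w.h.p., so they do not attain the maximum. Let $\mathcal U$ be the set of remaining indices. Then, w.h.p.,

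$$
T=\max_{u\in\mathcal U}(Z_u+Q_u)+O(\Delta),\qquad Q_u=v^T\mathbf Q_x . \tag{14}
$$

Write $Z_u=\sigma_u\,e_u\cdot g$ with $|e_u|=1$. Given $U$, Lemma 5 shows that $u\mapsto Q_u/\sigma_u$ is bounded and $\rho$-Lipschitz in $L^2$, with constant $O(L^C\epsilon)$. Lemma 6 gives $|e_u-e_{u'}|\ge cL^{-4}\rho(u,u')$.

Thus, for $t\ge L^{-2}$, Lemma 7 applies with offsets $b_u=t/\sigma_u\ge cL^{-2}$ and has remainder $O(\Delta)$. By Nazarov's inequality, shifting $t$ by $O(\Delta)$ changes the unperturbed probability by $O(\Delta)$. In particular, $\mathbb P(\max_{\mathcal U}Z_u\le t)=\Psi(t)+O(\Delta)$.

*Step 2: Cancellation.* Let $\theta(g)$ be any linear form with standard deviation $O(L^C\epsilon)$. Apply Lemma 7 to the polynomials $(Q_u-\theta)/\sigma_u$.

The map $((x,v),g)\mapsto((x,-v),-g)$ preserves the facet measures. It changes the sign of $Q_u-\theta$, because $\mathbf Q_x$ is even and $\theta$ is odd. So the facet integrals sum to zero, and

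$$
\mathbb P\big(T\le t+\theta(g)\big)=\Psi(t)+O(\Delta),\qquad t\ge L^{-2}. \tag{15}
$$

Taking $\theta=0$ proves Theorem 1 for $t\ge L^{-2}$. For smaller $t$, use monotonicity and Lemma 6(3).

*Step 3: The bootstrap distribution.* The reduction in Step 1 also gives, w.h.p.,

$$
T^*=\max_{u}\big\{Z_u^*+Q_u^*+\Lambda_u(g,g^*)\big\}+O(\Delta).
$$

Here $Z_u^*$ and $Q_u^*$ are the analogues of $Z_u$ and $Q_u$, and

$$
\Lambda_u(g,g^*)=v^T\big\{A_x\mathsf b(g,g^*)+\epsilon B_x(\xi(g),\xi^*(g^*))\big\}.
$$

By Markov's inequality, with probability $1-O(1/n)$ this expansion has conditional failure probability at most $1/n$, given $(\mathbb X_n,g,U)$.

Fix $t\ge L^{-2}$, and let $\nu_u$ be the facet measures of $\{\max_uZ_u^*\le t\}$. The term $\Lambda_u$ does not cancel, but its facet integral is linear in $g$. Define the linear form

$$
\theta_t(g)=\frac{\sum_u\sigma_u^{-1}\int\Lambda_u(g,g^*)\,\nu_u(dg^*)}{n^{-1}+\sum_u\sigma_u^{-1}\int d\nu_u}.
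$$

To bound it, put $[g]=|g|_\infty+\|\xi(g)\|$, and define $[g^*]$ in the same way. Then $|\Lambda_u|\le CL\epsilon[g][g^*]$.

The measure $\nu_u$ is dominated by $\phi(b_u)$ times the law of $b_ue_u$ plus a standard Gaussian vector in $e_u^\perp$. Also $[e_u]\le C$. Gaussian tail bounds therefore show that $\int[g^*]\,d\nu_u\le CL\int d\nu_u$, up to a negligible term. Hence $|\theta_t(g)|\le CL^2\epsilon[g]$, and $\theta_t$ is admissible in (15).

On the event $[g]\le L$, apply Lemma 7 in the variable $g^*$ to $(Q_u^*+\Lambda_u-\theta_t(g))/\sigma_u$. The integrals of $Q_u^*$ cancel as in Step 2. By the choice of $\theta_t$, the other integrals sum to $\theta_t(g)/n$. Thus, with probability $1-O(1/n)$,

$$
\hat F\big(t+\theta_t(g)\big)=\Psi(t)+O(\Delta). \tag{16}
$$

*Step 4: Coverage.* Fix a value of $\Delta$ that exceeds $\Psi(L^{-2})$ and the errors in (15) and (16). Choose $t_\pm$ with $\Psi(t_\pm)=1-\alpha\pm2\Delta$. By (16), with probability $1-O(1/n)$,

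$$
t_-+\theta_{t_-}(g)\le\frac{\hat r_\alpha}{h\epsilon}\le t_++\theta_{t_+}(g).
$$

Coverage is the event $T\le\hat r_\alpha/(h\epsilon)$. Applying (15) at both ends gives $|\operatorname{err}(\alpha)|\le C\Delta$.

If $\alpha\le2\Delta$, the upper bound is trivial and $t_+$ is not needed. If $1-\alpha\le3\Delta$, the lower bound is trivial and $t_-$ is not needed. In all other cases $t_\pm\ge L^{-2}$. This proves Theorem 2. ∎

### 5.6. Proof of Corollary 3

Near $R_h$, the usual bias bounds give $G_p-G_{p_h}=O(h^k)$ and $DG_p-DG_{p_h}=O(h^{k-1})$. In the chart of Lemma 5, replacing $p_h$ by $p$ therefore changes $F(\cdot,0)$ by $O(h^{k-1})$ in $C^1$. Solving along the normal spaces gives $R=\{x+hz_x:x\in R_h\}$, where

$$
z_x=\bar z_x+O(h^{2k-2}),\qquad \bar z_x=-h^{-1}J_x^+V_x^TG_p(x).
$$

The vector $\bar z_x$ and its Lipschitz constant in $x/h$ are both $O(h^{k-1})$. By smoothness of the solution of (3),

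$$
h^{-1}\mathbf d(x+hz_x,R(w))=D_x(0,w)-z_x+O(|z_x|^2+|z_x|\,\|w\|).
$$

So (14) holds for $\mathsf{dist}_\Pi(\hat R_h,R)/(h\epsilon)$, with $\mathbf Q_x-\bar z_x/\epsilon$ in place of $\mathbf Q_x$. In the error bounds, $\epsilon$ is replaced by $\epsilon+h^{k-1}/\epsilon$. The added term is constant in $g$, hence even, so (15) still holds with this larger error. Step 4 above completes the proof. ∎

### 5.7. Proof of Theorem 4

Here (H1) holds and $a\asymp1$. With $l=\sqrt{\log n}$, we have $\epsilon l\to0$ and $\epsilon^2\ge ch^{1/6}$. We show that the bootstrap overstates the mean distance, and that its distribution function is nearly deterministic.

*Step 1: A Gaussian model.* Take $\delta$ small enough that $n^\delta\le1/h$, so that $\eta_0=O(h^2)$. Removing the centering from the covariance of $\zeta$ changes the field by $O^+(h^{d/2})$. Since $K$ is a Schwartz function, we can cut it off smoothly at a radius $h^{-o(1)}$ at a further cost $O^+(h)$. Inequalities (4) and (5) hold uniformly for the truncated kernels.

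Lemma 8 thus gives i.i.d. Gaussian fields $W,W^*$ that are within $h^{1/2}$ of $\xi_n,\xi_n^*$ w.h.p. Their range of dependence is $h^{1-o(1)}$, and $W^*$ is independent of $(\mathbb X_n,W)$.

For $\|w\|,\|w'\|\le Cl$, put

$$
\varphi_x(w,w')=\epsilon^{-1}|D_x(\epsilon w,\epsilon w')|,\qquad \tau(w,w')=\sup_x\varphi_x(w,w').
$$

Extend $\tau$ to a globally $C$-Lipschitz function with values in $[0,Cl]$. W.h.p.,

$$
T=\tau(0,W)+O(h^{1/2}),\qquad T^*=\tau(W,W^*)+O(h^{1/2}). \tag{17}
$$

By Lemma 5, $\varphi_x(w,w')=|A_xw'|+O(\epsilon l^2)=|A_xw'|+o(l)$.

Let $\bar\sigma=\max_u\operatorname{sd}(v^TA_xW)$ and $t_n=\bar\sigma\sqrt{2s\log(1/h)}\asymp l$. Fix $0<\gamma\le1/10$, and define

$$
E=\{x\in R_h:|A_xW^*|\ge(1-\gamma)t_n\}.
$$

The standard deviation of $v^TA_xW$ is equicontinuous in $(x,v)$. For suitable $v$, it therefore exceeds $(1-\gamma/4)\bar\sigma$ on a piece of ridge of fixed size. This piece contains $h^{-s+o(1)}$ points with independent values. So $\sup_x|A_xW^*|\ge(1-\gamma/2)t_n$ w.h.p. In particular, the supremum defining $\tau(W,W^*)$ is attained in $E$ w.h.p.

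Cover $R_h$ by $O(h^{-s})$ balls of radius $h$. By Borell's inequality,

$$
\mathbb P(E\text{ meets a given ball})\le h^{s(1-2\gamma)}. \tag{18}
$$

*Step 2: The bootstrap mean.* Condition on a value of $W^*$ with $\|W^*\|\le Cl$ and $\sup_x|A_xW^*|\ge(1-\gamma/2)t_n$. For $x\in E$,

$$
cl\le|A_xW^*|\le Cl\,(h+|\nabla p_h(x)|),
$$

so $|\nabla p_h(x)|\ge c$.

Put $Y_x=\varphi_x(0,W^*)$. Let $G_x$ and $G_x'$ be the derivatives of $\varphi_x$ at $(0,W^*)$ in its first and second arguments, applied to $W$. Both are centered Gaussian processes. Let $\eta=c_1\epsilon l$, with $c_1\le1$ to be chosen.

Since $D_x(\cdot,0)=0$, the first two $w$-derivatives of $\epsilon^{-1}D_x(\epsilon w,\epsilon W^*)$ are $O(\epsilon l)$ and $O(\epsilon^2l)$. The Euclidean norm has Hessian $O(1/l)$ at the relevant vectors. Thus, for $x\in E$ and $\|W\|\le Cl$,

$$
\begin{aligned}
\varphi_x(W,W^*)&=Y_x+G_x+O(\epsilon^2l\,\|W\|_x^2),\\
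\varphi_x(0,W^*+\eta W)&=Y_x+\eta G_x'+O(\epsilon^2l\,\|W\|_x^2).
\end{aligned} \tag{19}
$$

Write $\rho_0=\min(1,|x-x'|/h)$. Lemma 5 gives $\operatorname{sd}(G_x'-G'_{x'})\le C\rho_0$ on $E$.

Let $v_x=A_xW^*/|A_xW^*|$. Then $G_x$ equals $\epsilon v_x^TB_x(W,W^*)$ plus a linear functional of $W$ whose norm and Lipschitz constant in $x/h$ are $O(\epsilon^2l^2)$. By Lemma 5(4), the first term is a differential operator of order three applied to $W$ at $x$, with coefficients $O(\epsilon l)$. Its cubic symbol is $\epsilon|A_xW^*|(v_x\cdot\omega)$ times the quadratic part of $S_{(x,v_x)}$. This symbol has norm at least $c\epsilon l$.

Now use (4) for distant points, and the quartic part in (5) for close points. This gives

$$
\operatorname{sd}(G_x-G_{x'})\ge c\,\epsilon l\,\rho_0\ge\eta\operatorname{sd}(G_x'-G'_{x'}),
$$

provided $c_1$ is small. The choice of $c_1$ does not depend on $\gamma$.

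The Sudakov–Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Vitale, 2000). Therefore

$$
\mathbb E\sup_E(Y_x+G_x)\ge\mathbb E\sup_E(Y_x+\eta G_x').
$$

The set $E$ is independent of $W$. By (18), it meets $O(h^{-2s\gamma})$ balls on average. The sub-Gaussian maximal inequality and Jensen's inequality give $\mathbb E\sup_E\|W\|_x^2\le C\gamma l^2$ for large $n$. Both suprema over $R_h$ of the left sides of (19) are attained in $E$ w.h.p. Hence

$$
\mathbb E\tau(W,W^*)\ge\mathbb E\tau(0,W^*+\eta W)-C\gamma\epsilon^2l^3 .
$$

The field $W^*+\eta W$ has the law of $\sqrt{1+\eta^2}\,W$. At a point $x$ attaining $\tau(0,W)$, the derivative of $\lambda\mapsto\varphi_x(0,\lambda W)$ is $|A_xW|+o(l)$. W.h.p. this is at least $cl$ for $1\le\lambda\le\sqrt{1+\eta^2}$. Thus

$$
\mathbb E\tau(0,W^*+\eta W)\ge\mathbb E\tau(0,W)+c\eta^2l .
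$$

Choosing $\gamma$ small gives

$$
\mathbb E\tau(W,W^*)-\mathbb E\tau(0,W)\ge c\,\epsilon^2l^3 . \tag{20}
$$

*Step 3: Concentration of the bootstrap distribution.* Put $\tilde F(t)=\mathbb P(\tau(W,W^*)\le t\mid W)$. Take an independent copy $W^{**}$ of $W^*$, with corresponding set $E'$. Then

$$
\operatorname{Var}\tilde F(t)=\mathbb E\operatorname{Cov}\big(\mathbf 1\{\tau(W,W^*)\le t\},\ \mathbf 1\{\tau(W,W^{**})\le t\}\mid W^*,W^{**}\big).
$$

Up to $O(n^{-2})$, we may restrict the two suprema to $E$ and $E'$. They are then conditionally independent, unless these sets come within $h^{1-o(1)}$ of each other. By (18), that has probability at most

$$
h^{-s-o(1)}h^{2s(1-2\gamma)}\le h^{1/2}.
$$

Hence $\operatorname{Var}\tilde F(t)\le Ch^{1/2}$.

*Step 4: Coverage.* Let $F_0$ and $F_1$ be the distribution functions of $\tau(0,W)$ and $\tau(W,W^*)$. Fix $t$. By (17) and Chebyshev's inequality, with probability $1-O(h^{1/6})$,

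$$
\hat F(t-Ch^{1/2})<F_1(t)+2h^{1/6}.
$$

Take $1-\alpha$ equal to the right side. On this event $\hat r_\alpha/(h\epsilon)\ge t-Ch^{1/2}$. Using (17) again,

$$
\sup_\alpha\operatorname{err}(\alpha)\ge F_0(t-2Ch^{1/2})-F_1(t)-Ch^{1/6}.
$$

This inequality also holds when $F_1(t)+2h^{1/6}\ge1$, because the supremum is nonnegative, as one sees by letting $\alpha\to1$. Averaging over $t\in[0,Cl]$ and using (20) gives

$$
\sup_\alpha\operatorname{err}(\alpha)\ge c\,\epsilon^2l^2-Ch^{1/6}\ge c'\epsilon^2l^2 .
$$

This proves the first claim.

If $nh^{d+6}=o(\log^{3/2}n)$, the difference in (20) tends to infinity. By Gaussian concentration, $\tau(0,W)$ and $\tau(W,W^*)$ stay within $O_P(1)$ of their means. Let $\bar t$ be the midpoint of the two means. Then $\mathbb P(T\le\bar t)\to1$, while $\hat F(\bar t)\to0$ in probability. The coverage therefore tends to one for every fixed $\alpha$. ∎

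## References

Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2015). Asymptotic theory for density ridges. *Ann. Statist.* **43** 1896–1928.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Davie, A. M. (2014). KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*. Springer.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2014). Nonparametric ridge estimation. *Ann. Statist.* **42** 1511–1545.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

*High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap* (2026). arXiv:2612.39623.

Koike, Y. (2026). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

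Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120** 286–294.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* **1807** 169–187.

Qiao, W. (2021). Asymptotic confidence regions for density ridges. *Bernoulli* **27** 946–975.

Qiao, W. (2023). Confidence regions for filamentary structures. arXiv:2311.17831.

Qiao, W. and Polonik, W. (2016). Theoretical analysis of nonparametric filament estimation. *Ann. Statist.* **44** 1269–1297.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* **12** 162–165.

Schütt, C. and Werner, E. (1990). The convex floating body. *Math. Scand.* **66** 275–290.

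Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128** 3043–3046.
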